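# On the Linear Update in the Homogeneous Algorithm for the Monotone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The homogeneous algorithm of Andersen and Ye is analyzed with a nonlinear update of the slack variables, but for quadratic programs it is implemented with a linear one. For an affine mapping the two updates differ in a single scalar. We show that this scalar changes the iteration complexity from $O(\sqrt n\log(1/\epsilon))$ to $\Theta(n\log(1/\epsilon))$. The lower bound holds on a solvable convex quadratic program, for $\log(1/\epsilon)$ between a constant and $2^{\Omega(n)}$. It covers every choice of centering, correction and step size that starts at the standard point and keeps all complementarity products within a constant factor of their mean. With the short step of the original analysis, the error on this program grows exponentially for $2^{\Omega(n)}$ iterations, and the ratio $\tau/\kappa$ falsely signals infeasibility. The safe fixed step has order exactly $1/n$. Changing the right-hand side of the Newton system restores the $\sqrt n$ bound for all scaled Lipschitz mappings.

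**Key words:** Monotone complementarity problem, homogeneous model, convex quadratic programming, iteration lower bound.

## 1 Introduction

Let $f:R^n_+\to R^n$ be continuous and monotone, and differentiable in $R^n_{++}$. The monotone complementarity problem is

$$(MCP)\qquad \text{find } (x,s)\ge 0 \text{ such that } s=f(x),\ x^Ts=0 .$$

Andersen and Ye [4] homogenize it. Put $N=n+1$, $z=(x;\tau)$, $w=(s;\kappa)$ and

$$\psi(z)=\begin{pmatrix}\tau f(x/\tau)\\ -x^Tf(x/\tau)\end{pmatrix},\qquad r=w-\psi(z),\qquad \mu=\frac{z^Tw}{N}.$$

Their algorithm starts at $z=w=e$, the vector of ones. With $Z=\mathrm{diag}(z)$ and $W=\mathrm{diag}(w)$, each iteration solves

$$d_w-\nabla\psi(z)d_z=-\eta r, \tag{1}$$

$$Zd_w+Wd_z=\gamma\mu e-Zw, \tag{2}$$

and sets $z^+=z+\alpha d_z$. The analysis in [4] uses the *nonlinear update*

$$w^+=\psi(z^+)+(1-\alpha\eta)r, \tag{3}$$

which goes back to Monteiro and Adler [8]. It gives $O(\sqrt n\log(1/\epsilon))$ iterations when $f$ is scaled Lipschitz, and in particular when $f$ is affine.

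The implementation in [4, Section 5.2] uses instead the *linear update*

$$w^+=w+\alpha d_w, \tag{4}$$

because a step size is then easy to find. All quadratic test problems in [4] were solved in this way, and the combination of (1) with (4) is also used by the solver Clarabel [7]. We know of no complexity analysis for it.

We ask what the linear update costs. One would expect it to cost nothing. For affine $f$, (3) and (4) give the same $x$, $\tau$ and $s$, and their values of $\kappa$ differ by a second-order term. Moreover, short steps with (4) keep the products $z_iw_i$ centered and reduce $\mu$ at the usual rate. Nevertheless, we prove the following.

- There is a solvable convex quadratic program on which every method based on (1) and (4) needs $\Omega(n\log(1/\epsilon))$ iterations, for $\log(1/\epsilon)$ between a constant and $2^{\Omega(n)}$. The method must start at $(e,e)$ and keep the products $z_iw_i$ within a constant factor of $\mu$. It need not use (2).
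- On this program, short steps with a fixed $\eta\ge C/n$ make the error and the ratio $\kappa/\tau$ grow exponentially for $2^{\Omega(n)}$ iterations. For large $n$ this includes the choice of $\eta$ in [4, Theorem 6].
- The choice $\eta=1/(10N)$ gives $O(n\log(1/\epsilon))$ iterations for every monotone affine $f$, with the usual logarithmic dependence on the size of a solution. Both results above are therefore sharp in their order in $n$.
- After a change in the right-hand side of (1), the linear update needs only $O(\sqrt n\log(1/\epsilon))$ iterations for every scaled Lipschitz $f$.

Thus (4) gives up the factor $\sqrt n$ that the homogeneous model gains over infeasible-start methods such as Potra's [10].

Iteration lower bounds for particular interior-point methods were given by Powell [11] and by Todd and Ye [12]. Deza et al. [6] and Mut and Terlaky [9] showed that the exponent $1/2$ cannot be lowered for certain path-following methods. Allamigeon et al. [1, 3] obtained exponential lower bounds, over a doubly exponential range of $\mu$. The arguments in [1, 3, 6, 9] count the steps needed to trace the central path, so they cannot give more than order $\sqrt n$ steps per digit. Our mechanism is different: the linear update turns the *squared* turning angles of the iterates into a decay of $\tau$. The closest result in spirit is the example of Wächter and Biegler [13], which defeats a whole class of methods based on linearized constraints but is nonconvex.

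Our construction borrows four ideas. The chain of constraints in Section 3 is that of [1], with different coefficients. Steering the path by repeated constraints comes from [6], and forcing iterates along a polygon from [11]. The comparison of a central point with coordinatewise maxima is as in [1, 2].

## 2 The linear update

We use the following facts from [4, Lemma 1, Theorem 2, Lemma 4]. The matrix $\nabla\psi(z)$ is positive semi-definite, and

$$\nabla\psi(z)z=\psi(z)=-\nabla\psi(z)^Tz. \tag{5}$$

If $\gamma=1-\eta$, the solution of (1) and (2) satisfies

$$d_z^Td_w=d_z^T\nabla\psi(z)d_z\ge0. \tag{6}$$

Suppose that $x^*$ solves (MCP), and let $z^*=(x^*;1)$. By monotonicity,

$$(z^*)^T\psi(z)=\tau(x^*-x/\tau)^Tf(x/\tau)\le\tau(x^*-x/\tau)^Tf(x^*)\le0 .$$

Hence every $(z,w)>0$ satisfies

$$\kappa\le (z^*)^Tw\le (z^*)^Tr. \tag{7}$$

We measure the size of the solution by $R=(z^*)^Tr^0\ge1$, where $r^0=e-\psi(e)$.

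For $\Gamma\ge2$ define the neighborhood

$$\mathcal N(\Gamma)=\{(z,w)>0:\ \mu/\Gamma\le z_iw_i\le\Gamma\mu\ \text{ for all } i\}.$$

A *linear step* replaces $(z,w)$ by $(z,w)+\alpha(d_z,d_w)$, where $(d_z,d_w)$ is any solution of (1), $\alpha>0$ and $\alpha\eta<1$. A *$\Gamma$-run* is a sequence of linear steps from $(e,e)$ whose segments lie in $\mathcal N(\Gamma)$. The parameters and directions may be chosen with full knowledge of the problem. For Newton directions, it is enough to check the iterates.

**Lemma 1.** *Let $(z,w)\in\mathcal N(\Gamma)$, and let the direction solve (1) and (2) with $\gamma=1-\eta\in[0,1]$. Let $0<\alpha\le1$, and suppose that the linear update gives $(z^+,w^+)>0$.*

a) *If $(z^+,w^+)\in\mathcal N(\Gamma)$, then the whole segment lies in $\mathcal N(\Gamma)$.*

b) *If $\alpha\le2\gamma$, then $z_i^+w_i^+\le\Gamma\mu^+$ for all $i$.*

**Proof:** By (2), the vector of products at the fraction $t$ of the segment is

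$$(1-t)(1+t-t\alpha)Zw+t(1-t)\alpha\gamma\mu e+t^2Z^+w^+ .$$

The product vectors allowed in $\mathcal N(\Gamma)$ form a convex cone, which proves a).

For b), equation (2) gives $(d_z)_i(d_w)_i\le(\gamma\mu-z_iw_i)^2/(4z_iw_i)\le\Gamma\mu/4$. Hence, using (6) in the last step,

$$z_i^+w_i^+\le(1-\alpha)\Gamma\mu+\alpha\gamma\mu+\alpha\gamma\Gamma\mu/2\le\Gamma(1-\alpha+\alpha\gamma)\mu\le\Gamma\mu^+ .\qquad\square$$

Thus Newton methods that enforce only the lower bounds $z_iw_i\ge\mu/\Gamma$, as in [4, (41)], also generate $\Gamma$-runs as long as $\alpha\le2\gamma$.

The *short-step algorithm* uses (1), (2) and (4) with $\alpha=1$, $\gamma=1-\eta$ and a fixed $\eta>0$ such that $\beta:=\eta\sqrt N\le1/10$. The parameter of [4, Theorem 6] lies in this range.

**Lemma 2.** *The short-step algorithm generates a $2$-run. At every iteration,*

$$\|Zw-\mu e\|\le\beta\mu,\qquad \|Z^{-1}d_z\|\le\tfrac16,\qquad d_z^T\nabla\psi(z)d_z\le\tfrac59\beta^2\mu,$$

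*and $\gamma\mu\le\mu^+\le(\gamma+\eta^2)\mu$.*

**Proof:** Assume the first inequality, which holds initially. Let $p_1=(Z^{-1}W)^{1/2}d_z$ and $p_2=(ZW^{-1})^{1/2}d_w$. By (2),

$$\|p_1+p_2\|^2\le\frac{\|Zw-\mu e\|^2+\eta^2N\mu^2}{0.9\mu}\le\frac{20}{9}\beta^2\mu .$$

By (6), $0\le p_1^Tp_2\le\|p_1+p_2\|^2/4$. This gives the third inequality and the bounds on $\mu^+=\gamma\mu+p_1^Tp_2/N$.

It also gives $\|p_1\|^2+\|p_2\|^2\le\frac{20}9\beta^2\mu$. Therefore $\|Z^{-1}d_z\|$ and $\|W^{-1}d_w\|$ are at most $1/6$, and the new point is positive. Finally,

$$\|Z^+w^+-\mu^+e\|\le\|p_1\|\,\|p_2\|\le\tfrac{10}9\beta^2\mu\le\beta\mu^+ .$$

Induction and Lemma 1 complete the proof. $\square$

The lemma controls $\mu$ but not $\tau$, and the answer returned by the algorithm is $(x,s)/\tau$. From here to the end of Section 4, let $f(x)=Mx+q$ with $M$ positive semi-definite, and write $\|x\|_M^2=x^TMx$ and $p=e-f(e)$. The last component of $r$ is denoted by $\zeta$, so that

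$$\tau\zeta=\tau\kappa+\|x\|_M^2+\tau q^Tx. \tag{8}$$

**Lemma 3.** *In a $\Gamma$-run, let $\theta_k=\prod_{i<k}(1-\alpha_i\eta_i)$. Then $s^k-Mx^k-\tau_kq=\theta_kp$ and*

$$\zeta_{k+1}=(1-\alpha_k\eta_k)\zeta_k+\frac1{\tau_{k+1}}\Big\|x^{k+1}-\frac{\tau_{k+1}}{\tau_k}x^k\Big\|_M^2. \tag{9}$$

*The squared seminorm in (9) equals $\alpha_k^2\,d_z^T\nabla\psi(z^k)d_z$.*

**Proof:** The only nonlinear term of $\psi$ is $-Q(z)$ in its last component, where $Q(z)=\|x\|_M^2/\tau$. By homogeneity,

$$Q(z^+)-Q(z)-\nabla Q(z)(z^+-z)=Q(z^+)-\nabla Q(z)z^+=\tau^+\|x^+/\tau^+-x/\tau\|_M^2 .$$

Together with (1), this gives both recursions. For the last claim, note that $x^+-\tau^+x/\tau=\alpha(d_x-d_\tau x/\tau)$ and $d_z^T\nabla\psi(z) d_z=\|d_x-d_\tau x/\tau\|_M^2$. $\square$

The point $(x^k,s^k)/\tau_k$ has residual $(\theta_k/\tau_k)p$. Its errors, relative to those of the starting point, are therefore

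$$\mathrm{res}_k=\frac{\theta_k}{\tau_k},\qquad \mathrm{gap}_k=\frac{(x^k)^Ts^k}{n\tau_k^2}.$$

The algorithm of [4, Theorem 6], which uses (3), keeps $r^k=\theta_kr^0$ and $\mu_k=\theta_k$. Then (7) gives $\tau_k\ge0.9/R$, so both errors fall below $\epsilon$ in $O(\sqrt n\log(R/\epsilon))$ iterations. For the linear update we have the following bound.

**Theorem 4.** *Apply the short-step algorithm with $\eta\le1/(10N)$ to a monotone affine $f$.*

i. *If (MCP) has a solution, then $\max\{\mathrm{res}_k,\ \mathrm{gap}_k,\ \kappa_k/\tau_k\}\le2R^2e^{-\eta k/2}$.*

ii. *Otherwise there is a $y\ge0$ with $M^Ty\le0$ and $q^Ty=-1$, and $\tau_k/\kappa_k\le2(p^Ty)^2e^{-\eta k}$.*

**Proof:** By Lemma 2, the last term of (9) is at most $\frac23\beta^2\mu_k/\tau_k\le\beta^2\kappa_k$. Since $\beta^2=N\eta^2\le\eta/10$, (7) gives

$$(z^*)^Tr^{k+1}\le(1-\eta)(z^*)^Tr^k+\beta^2\kappa_k\le(1-0.9\eta)(z^*)^Tr^k .$$

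Hence $\kappa_k\le(1-0.9\eta)^kR$. Lemma 2 also gives $\mu_k\ge\theta_k=(1-\eta)^k$ and $1/\tau_k\le\kappa_k/(0.9\mu_k)$. It follows that $\mathrm{res}_k\le\kappa_k/0.9$ and

$$\max\{\mathrm{gap}_k,\ \kappa_k/\tau_k\}\le1.1\mu_k/\tau_k^2\le2\kappa_k^2/\theta_k .$$

Now (i) follows from $(1-0.9\eta)^2\le(1-\eta)(1-\eta/2)$.

A feasible monotone linear complementarity problem is solvable [5]. In case (ii) the problem is therefore infeasible, and Farkas' lemma supplies $y$. Then $0\le y^Ts^k\le-\tau_k+\theta_kp^Ty$, and $\tau_k/\kappa_k\le\tau_k^2/(0.9\theta_k)$ gives the claim. $\square$

## 3 A quadratic program with a winding central path

The last term of (9) is large when the direction of $x$ turns in the seminorm $\|\cdot\|_M$. We now build a problem on which this direction turns through an angle of order $\sqrt n$ per digit, for exponentially many digits.

Fix $\Gamma\ge2$, $n\ge(720\Gamma)^2$ and an integer $\ell$ with $1\le\ell\le n/40$. Put

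$$H=120\Gamma,\qquad L=\ln H,\qquad \chi=\frac1{12\Gamma H},\qquad m=\Big\lfloor\frac{\sqrt n}{72\Gamma}\Big\rfloor\ge10,\qquad F=8m .$$

### 3.1 An oscillating ratio

Define $H_\ell=H$, $H_{i-1}=2H_i^2-1$ and $\rho_i=\sqrt{2H_i}$. Then $H_{\ell-i}\ge H^{2^i}$. For $\nu$ in the interval $I=[1/H_0,H_0]$, let $A_0=\nu$, $B_0=1$ and

$$A_i=\rho_i\min\{A_{i-1},B_{i-1}\},\qquad B_i=(A_{i-1}+B_{i-1})/\rho_i,\qquad i=1,\dots,\ell .$$

**Lemma 5.** *For all $\nu\in I$,*

$$1/H\le A_\ell/B_\ell\le H\qquad\text{and}\qquad\nu\le A_\ell B_\ell\le3\nu .$$

*There is a finite subset of $I$, containing $1/H_0$, $1$ and $H_0$, at whose successive points $A_\ell/B_\ell$ alternates between $H$ and $1/H$. The logarithms of successive points differ by at most $6L$.*

We call these points *turning points*.

**Proof:** Let $\xi_i=\ln(B_i/A_i)$ and $L_i=\ln H_i$. Then $\xi_i=\varphi_i(|\xi_{i-1}|)$, where $\varphi_i(t)=\ln(1+e^t)-\ln(2H_i)$. This function is increasing and $1$-Lipschitz, and it maps $[0,L_{i-1}]$ onto $[-L_i,L_i]$. Hence $|\xi_i|\le L_i$, which is the first claim, and

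$$L_i-|\xi_i|\le\min\{|\xi_{i-1}|,\ L_{i-1}-|\xi_{i-1}|\}.$$

By induction,

$$|\xi_i|+|\xi_j|\ge L_j\qquad(i<j). \tag{10}$$

Put $E_i=e^{-|\xi_i|}$. The recursion gives $A_\ell B_\ell=\nu\Pi$, where $\Pi=\prod_{i<\ell}(1+E_i)$. Consider the sum of $E_0,\dots,E_j$ with its largest term omitted. In passing from $j-1$ to $j$, this sum grows by $\min\{E_j,\max_{i<j}E_i\}$, which is at most $H_j^{-1/2}$ by (10). For $j=\ell-1$ the sum is therefore at most $1/(H-1)$. Thus $1\le\Pi\le2e^{1/(H-1)}\le3$.

Take as turning points those $\nu$ with $|\xi_\ell|=L$. They include $1/H_0$, $1$ and $H_0$. They are finitely many, because each map $\xi_{i-1}\mapsto\xi_i$ is at most two-to-one. Between two successive turning points, no $\xi_i$ with $i<\ell$ vanishes, by (10). There $\xi_\ell$ is continuously differentiable, with $|d\xi_\ell/d\ln\nu|=1/\Pi\ge1/3$. So it moves monotonically from one end of $[-L,L]$ to the other while $\ln\nu$ changes by at most $6L$. $\square$

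### 3.2 The program

The variables are $v=(a_0,b_0,\dots,a_{\ell-1},b_{\ell-1},\lambda_0,\dots,\lambda_F)\ge0$. Put $t_j=j/F$ and use the abbreviations

$$a_\ell=\sum_jt_j\lambda_j,\qquad b_\ell=\sum_j(1-t_j)\lambda_j .$$

Consider

$$\begin{array}{lll}(QP)&\text{minimize}& Na_0+\frac\chi2\|\lambda\|^2\\[2pt] &\text{subject to}& b_0\le1,\\ && a_i\le\rho_ia_{i-1},\quad a_i\le\rho_ib_{i-1},\quad \rho_ib_i\le a_{i-1}+b_{i-1}\qquad(1\le i\le\ell),\\ && a_\ell\ge0,\quad b_\ell\ge0,\quad \sum_j(1-t_j^2)\lambda_j\ge0 .\end{array}$$

Each of the three constraints in the last line is repeated at least $n/4$ times, so that the variables and constraints together number exactly $n$. This is possible because the remaining ones number $5\ell+F+2\le n/4-3$.

Write the objective as $\frac12v^TPv+g^Tv$ and the constraints as $Gv+e_1\ge0$, where $e_1$ is the first unit vector. Let

$$M_0=\begin{pmatrix}P&-G^T\\G&0\end{pmatrix},\qquad h_0=\begin{pmatrix}g\\e_1\end{pmatrix}\ge0 .$$

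Call a pair $\hat x=(v;y)>0$, $\hat s=(\sigma;u)>0$ *$\nu$-central* if

$$\hat s=M_0\hat x+h_0,\qquad \hat x^T\hat s\le N\nu,\qquad \nu/\Gamma\le\hat x_i\hat s_i\le\Gamma\nu\ \text{ for all } i .$$

**Lemma 6.** *Let $\nu\in I$ and $c_0=\chi/(144\Gamma^2)$. Every $\nu$-central pair has the following properties.*

a) *$A_\ell/(12\Gamma)\le a_\ell\le A_\ell$ and $B_\ell/(12\Gamma)\le b_\ell\le B_\ell$.*

b) *At most three consecutive components of $\lambda$ carry at least $9/10$ of $\|\lambda\|_1$. In particular, $\|\lambda\|\ge\|\lambda\|_1/2$.*

c) *$c_0\nu\le\hat x^TM_0\hat x=\chi\|\lambda\|^2\le\nu/(2\Gamma)$.*

**Proof:** We have $\hat x^T\hat s=v^TPv+Na_0+y_1$. Hence $a_0\le\nu$ and $y_1\le N\nu$.

Let $v'$ be any feasible point of (QP) with $a_0'\le\nu$. By induction, $a_i'\le A_i$ and $b_i'\le B_i$ for all $i$. Lemma 5 then gives

$$\chi\|\lambda'\|_1^2\le\chi(A_\ell+B_\ell)^2\le2\chi HA_\ell B_\ell\le\nu/(2\Gamma).$$

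Taking $v'=v$ proves the upper bounds in a) and c). For general $v'$, with slack $u'=Gv'+e_1$, we obtain

$$y^Tu'\le y^Tu'+\sigma^Tv'=v^TPv'+Na_0'+y_1\le(2N+1)\nu\le3n\nu . \tag{11}$$

Choose $a_i'=A_i$ and $b_i'=B_i$ for $i<\ell$, $\lambda_F'=A_\ell$, $\lambda_0'=B_\ell$, and all other $\lambda_j'=0$. This point is feasible. Each copy of the constraint $a_\ell\ge0$ has multiplier at least $\nu/(\Gamma a_\ell)$, and its slack at $v'$ is $A_\ell$. Thus (11) gives $(n/4)\nu A_\ell/(\Gamma a_\ell)\le3n\nu$. The same argument applies to $b_\ell$, which proves a).

We turn to b). Let $Y$ be the sum of the multipliers of all copies of $\sum_j(1-t_j^2)\lambda_j\ge0$. The slack of this constraint is at most $\|\lambda\|_1$, so

$$Y\ge\frac{n\nu}{4\Gamma\|\lambda\|_1}.$$

In every other constraint, the coefficient of $\lambda_j$ is affine in $t_j$. The component of $\sigma$ paired with $\lambda_j$ is therefore $\chi\lambda_j+\pi_j$, where $\pi_j$ equals $Yt_j^2$ plus an affine function of $t_j$. Since $\chi\lambda_j^2\le\nu/(2\Gamma)$, centrality gives $0<\lambda_j\pi_j\le\Gamma\nu$.

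Let $j^*$ minimize $\pi_j$. The second differences of $\pi$ equal $2Y/F^2$, so $\pi_{j^*\pm i}\ge i(i-1)Y/F^2$. Consequently,

$$\sum_{|j-j^*|\ge2}\lambda_j\le\frac{2\Gamma\nu F^2}{Y}\sum_{i\ge2}\frac1{i(i-1)}\le\frac{8\Gamma^2F^2}{n}\|\lambda\|_1\le\frac8{81}\|\lambda\|_1 .$$

This proves b), because $0.9/\sqrt3>1/2$. Finally, $\|\lambda\|^2\ge(a_\ell+b_\ell)^2/4\ge a_\ell b_\ell\ge\nu/(144\Gamma^2)$, which completes c). $\square$

So $\lambda$ is a narrow peak, and it must travel back and forth as $\nu$ changes.

**Lemma 7.** *Consider a continuous curve of $\nu$-central pairs along which $\nu$ stays in $I$ and moves from one turning point to an adjacent one. Then the curve $\lambda/\|\lambda\|$ has length at least $m$.*

**Proof:** At one end, $a_\ell/b_\ell\le12\Gamma/H=1/10$, that is, $\sum_it_i\lambda_i\le\|\lambda\|_1/11$. There the indices $i\ge F/4$ carry at most $4/11$ of $\|\lambda\|_1$. At the other end the same holds for the indices $i\le3F/4$.

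Hence, for each of the $m+1$ values $j=2m,2m+4,\dots,6m$, some point of the curve has $\sum_{i\le j}\lambda_i=\|\lambda\|_1/2$. At that point the indices of Lemma 6 b) include both $j$ and $j+1$, so they lie in $\{j-1,\dots,j+2\}$. These $m+1$ windows are disjoint.

Let $\lambda$ and $\lambda'$ be two of these points, scaled to have sum $1$. Splitting the inner product at the window of $\lambda$ gives $\lambda^T\lambda'\le0.1\|\lambda\|+0.1\|\lambda'\|$. Both norms are at least $1/2$, so the angle between the vectors is at least $\arccos0.4>1$. The curve thus visits $m+1$ points of the sphere at mutual distances greater than $1$. $\square$

### 3.3 The starting point

(QP) has a strictly feasible point: take $a_0=b_0=1/2$, and choose the later variables positive and small, in order. On its feasible set, $\|v\|$ is bounded by a multiple of $1+a_0$. Hence the objective plus the logarithmic barrier attains its minimum. This yields $\hat x^0>0$ with $\hat x^0_i(M_0\hat x^0+h_0)_i=1$ for all $i$.

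Put $D=\mathrm{diag}(\hat x^0)$, $M=DM_0D$ and $h=Dh_0\ge0$. Then $Me+h=e$. Our test problem is

$$f_\delta(x)=Mx+\delta h,\qquad 0\le\delta<1. \tag{12}$$

It is the Karush-Kuhn-Tucker system of a convex quadratic program with a diagonal Hessian. The point $x^*=0$ solves it. For $\delta>0$ it is also strictly feasible, since $f_\delta(\delta e)=\delta e$.

## 4 The lower bound

Consider a $\Gamma$-run on (12), and extend $\theta$ linearly along each segment. Here $p=(1-\delta)h$. By Lemma 3, every point of the resulting polygon satisfies

$$s=Mx+\vartheta h,\qquad\text{where }\ \vartheta=\delta\tau+(1-\delta)\theta>0 .$$

Therefore the pair $(Dx/\vartheta,\ D^{-1}s/\vartheta)$ is $\nu$-central, with

$$\nu=\mu/\vartheta^2 .$$

The number $\nu$ varies continuously along the polygon and equals $1$ at the start.

**Lemma 8.** *Consider a $\Gamma$-run of $k\ge1$ steps on (12).*

a) *If $k\le2^\ell$, then $\nu\in I$ along the whole polygon.*

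b) *Suppose that $\nu\in I$ along the polygon and that $\mathrm{res}_i\ge2N\delta$ for $0\le i\le k$. Let $J=\lfloor|\ln\nu_k|/(6L)\rfloor$. Then, with a constant $c_1>0$ depending only on $\Gamma$,*

$$\ln\frac1{\mathrm{res}_k}\le\ln(8\Gamma\nu_k)-\frac{c_1nJ^2}{k} \tag{13}$$

*and*

$$\min\{\mathrm{gap}_k,\ \kappa_k/\tau_k\}\ge\frac{\mathrm{res}_k}{2\Gamma^2}. \tag{14}$$

**Proof:** The vector $\lambda$ is a positive multiple of a block of $Dx$, and this block moves along a straight line during each step. So in step $i$ the point $\lambda/\|\lambda\|$ traces a great-circle arc. Its length $\phi_i$ is the angle between its end points, and $\phi_i\le\pi/2$ because $\lambda>0$.

Suppose that $\nu$ reaches an end of $I$. Up to the first such time, it has crossed at least $\ln H_0/(6L)\ge2^\ell/6$ intervals between turning points. Lemma 7 gives $k\pi/2\ge\sum_i\phi_i\ge m2^\ell/6$. Since $m\ge10$, this forces $k>2^\ell$, which proves a).

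Under the hypotheses of b), $\nu$ crosses at least $J$ such intervals, so

$$\sum_{i<k}\phi_i\ge mJ. \tag{15}$$

At each iterate we have $N\delta\tau\le\theta/2$, and $\delta\le1/(2N)$ because $\mathrm{res}_0=1$. Hence $\theta/2\le\vartheta\le2\theta$. Also $0\le\vartheta h^Tx\le x^Ts\le N\mu$, and so $0\le\tau q^Tx=\delta\tau h^Tx\le\mu$. Lemma 6 c) gives $c_0\mu\le\|x\|_M^2\le\mu/(2\Gamma)$. Substituting in (8),

$$0<\tau\zeta\le2\Gamma\mu. \tag{16}$$

Let $\omega_i=\zeta_i/\theta_i$, so that $\omega_0\ge1$. Up to the factor $\sqrt\chi$, the seminorm $\|x\|_M$ is the Euclidean norm of the $\lambda$-block of $Dx$. The distance in this seminorm from $x^{i+1}$ to any multiple of $x^i$ is therefore at least $\|x^{i+1}\|_M\sin\phi_i$. By (9) and (16),

$$\ln\frac{\omega_{i+1}}{\omega_i}\ge1-\frac{\omega_i}{\omega_{i+1}}\ge\frac{\|x^{i+1}\|_M^2\sin^2\phi_i}{\tau_{i+1}\zeta_{i+1}}\ge\frac{c_0}{2\Gamma}\Big(\frac{2\phi_i}{\pi}\Big)^2 .$$

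Sum over $i$, and use the Cauchy-Schwarz inequality, (15) and $m\ge\sqrt n/(80\Gamma)$. This gives

$$\ln\omega_k\ge\frac{2c_0}{\pi^2\Gamma}\cdot\frac{m^2J^2}{k}\ge\frac{c_1nJ^2}{k}.$$

By (16) again,

$$\mathrm{res}_k=\frac{\theta_k^2\omega_k}{\tau_k\zeta_k}\ge\frac{\theta_k^2\omega_k}{2\Gamma\nu_k\vartheta_k^2}\ge\frac{\omega_k}{8\Gamma\nu_k},$$

which proves (13). Finally, both $\mathrm{gap}_k$ and $\kappa_k/\tau_k$ are at least

$$\frac{\mu_k}{\Gamma\tau_k^2}\ge\frac{\zeta_k}{2\Gamma^2\tau_k}=\frac{\omega_k\,\mathrm{res}_k}{2\Gamma^2},$$

and $\omega_k\ge1$. This proves (14). $\square$

In (13) the gain is linear in $J$, while the loss is quadratic in $J$. A run therefore cannot profit from moving fast.

**Theorem 9.** *For every $\Gamma\ge2$ there are constants $c,C>0$ with the following properties. Let $n\ge(720\Gamma)^2$ and $\ell=\lfloor n/40\rfloor$, and consider the solvable problem (12).*

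i. *Let $0<\epsilon\le c$ and $0\le\delta\le\epsilon/n$. If a $\Gamma$-run reaches $\mathrm{res}_k\le\epsilon$ or $\mathrm{gap}_k\le\epsilon$, then*

$$k\ge\min\{c\,n\ln(1/\epsilon),\ 2^\ell\}.$$

ii. *Let $0\le\delta\le c/n$ and $C/n\le\eta\le1/(10\sqrt N)$. In the short-step algorithm, each of $\mathrm{res}_k$, $\mathrm{gap}_k$ and $\kappa_k/\tau_k$ is at least $c$ for all $k\le2^\ell$, and is at least*

$$c\,\exp(c\,n\eta^2k)\qquad\text{for }\ C/\eta\le k\le2^\ell .$$

**Proof:** Put $C_0=\ln(8\Gamma)+6L$. Since $\ln\nu_k\le6L(J+1)$, inequality (13) implies

$$\ln\frac1{\mathrm{res}_k}\le C_0+6LJ-\frac{c_1nJ^2}{k}. \tag{17}$$

We first prove (i). Assume $k\le2^\ell$ and let $\epsilon'=2\Gamma^2\epsilon$. Then $\epsilon'\ge2N\delta$, and $\epsilon'<1$ if $c$ is small. Some iterate has $\mathrm{res}_i\le\epsilon'$, since otherwise (14) would show that both errors exceed $\epsilon$.

Stop the run at the first such iterate, and shorten its last step so that the final residual is exactly $\epsilon'$. The result is a $\Gamma$-run of at most $k$ steps to which Lemma 8 applies. Maximizing the right-hand side of (17) over $J$ gives

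$$\ln\frac1{\epsilon'}\le C_0+\frac{9L^2k}{c_1n}.$$

If $c$ is small, then $\ln(1/\epsilon')-C_0\ge\frac12\ln(1/\epsilon)$, and (i) follows.

We now turn to (ii). By Lemma 2, the algorithm generates a $\Gamma$-run with $(1-\eta)^k=\theta_k\le\mu_k\le1$. Let $1\le k\le2^\ell$, and suppose for the moment that $\mathrm{res}_i\ge2N\delta$ for all $i\le k$. Then $\theta_k/2\le\vartheta_k\le2\theta_k$, and so

$$e^{\eta k}/4\le\nu_k\le4e^{3\eta k}.$$

If $\eta k<24L$, then (13) gives $\mathrm{res}_k\ge c_2:=e^{-72L}/(32\Gamma)$.

If $\eta k\ge24L$, then $J\ge\eta k/(6L)-2\ge\eta k/(12L)$. Take $C=\max\{24L,\,144L^2/c_1\}$. Then $c_1nJ/k\ge12L$, and (17) gives

$$\ln\frac1{\mathrm{res}_k}\le C_0-\frac{c_1nJ^2}{2k}\le C_0-\frac{c_1}{288L^2}\,n\eta^2k. \tag{18}$$

In particular, $\mathrm{res}_k\ge c_2$ in this case too.

By Lemma 2, one step reduces $\mathrm{res}$ by a factor of at most $2$. If $c\le c_2/8$, then $2N\delta\le c_2/2$. The supposition $\mathrm{res}_i\ge2N\delta$ therefore holds for all $i\le2^\ell$, by induction from $\mathrm{res}_0=1$. Now (14) and (18) give (ii) for $c$ small enough. $\square$

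On these problems $R=\zeta_0\le2\Gamma$, by (16). So the nonlinear update solves them in $O(\sqrt n\log(1/\epsilon))$ iterations, and Theorem 4 matches Theorem 9 (i) up to a constant factor whenever $n\log(1/\epsilon)\le2^\ell$.

With $\eta=\beta/\sqrt N$ and $\beta$ fixed, Theorem 9 (ii) bounds $\tau_k/\kappa_k$ by $e^{-\Omega(k)}$. A small value of this ratio is the criterion for reporting infeasibility in [4, Section 5.4]. This happens even though the problem is solvable and, for $\delta>0$, strictly feasible.

For $\ell=\lfloor n/40\rfloor$, the coefficients of (QP) are doubly exponential in $n$. Theorem 9 therefore does not exclude a bound that is polynomial in the bit length of the data. Large data prolong the failure but are not needed to produce it. To see this, take $\ell=7$, $\delta=0$, $\eta=\beta/\sqrt N$ and $k=\lceil24L/\eta\rceil$. Along the polygon $\theta\le\mu\le1$, so $1\le\nu\le e^{3\eta k}\le H^{128}\le H_0$. Hence Lemma 8 b) applies, and for large $n$ (18) gives $\tau_k/\kappa_k\le e^{-\Omega(\sqrt n)}$.

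In this example all entries of $M$ are $O(n)$. Indeed, the entries of $M_0$ and of the block $v$ of $\hat x^0$ are bounded. The entries of the block $y$ are $O(n)$ by (11), applied to a feasible $v'$ with $\lambda'$ supported on $j=F/2$ and with positive slacks independent of $n$.

## 5 A modified search direction

Equation (1) aims at a multiple of the *current* residual, so each linearization error becomes part of all later targets. The natural remedy is to aim at a multiple of the *initial* residual, that is, to apply Newton's method directly to the equations of the central path in [4, Theorem 3].

Let $\gamma=1-\eta$ and $\theta_k=\gamma^k$. Starting at $(e,e)$, solve

$$d_w-\nabla\psi(z^k)d_z=\theta_{k+1}r^0-r^k,\qquad Z^kd_w+W^kd_z=\theta_{k+1}e-Z^kw^k, \tag{19}$$

and use the linear update with $\alpha=1$. For affine $f$, the first system in (19) differs from (1) in one entry of its right-hand side.

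We now allow nonlinear $f$. Assume that, for some constant $\upsilon\ge1$,

$$\|Z(\psi(z+d)-\psi(z)-\nabla\psi(z)d)\|_1\le\upsilon\,d^T\nabla\psi(z)d\qquad\text{whenever }\|Z^{-1}d\|_\infty\le1/4. \tag{20}$$

By [4, Theorem 2 (iii)], this holds for every scaled Lipschitz $f$. For affine $f$, the computation in Lemma 3 gives $\upsilon=4/3$.

**Theorem 10.** *Assume (20), and let $\beta=\eta\sqrt N=1/(40\upsilon)$. The iterates of (19) are positive, and $\tilde w^k=(\tilde s^k;\tilde\kappa_k):=\psi(z^k)+\theta_kr^0$ satisfies*

$$\|Z^k\tilde w^k-\theta_ke\|\le\theta_k/20 .$$

*If (MCP) has a solution, then the relative residual and gap of $(x^k,\tilde s^k)/\tau_k$ are at most $2R^2\theta_k$. They fall below $\epsilon$ in $O(\upsilon\sqrt n\log(R/\epsilon))$ iterations.*

**Proof:** Let $\tilde r=r-\theta r^0$. We show by induction that

$$\|Zw-\theta e\|\le\beta\theta\qquad\text{and}\qquad\|Z\tilde r\|\le\beta\theta. \tag{21}$$

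Both left-hand sides vanish initially. Put $\tilde d=d_z+\eta z$. By (5), the first system in (19) reads $d_w=\nabla\psi\,\tilde d-\eta w-\gamma\tilde r$. The second then becomes

$$(Z\nabla\psi+W)\tilde d=\gamma(\theta e-Zw+Z\tilde r)+\eta Zw .$$

The right-hand side has norm at most $(2\gamma+1+\eta)\beta\theta\le3\beta\theta$. Taking the inner product with $Z^{-1}\tilde d$ gives

$$\tilde d^T\nabla\psi\,\tilde d+(1-\beta)\theta\|Z^{-1}\tilde d\|^2\le3\beta\theta\|Z^{-1}\tilde d\| .$$

Hence $\|Z^{-1}\tilde d\|\le3.1\beta$ and $\|Z^{-1}d_z\|\le4.1\beta\le1/4$. By (5), we also have $d_z^T\nabla\psi\,d_z=\tilde d^T\nabla\psi\,\tilde d\le2.4\beta^2\theta$.

The second system in (19) gives $\|Zd_w\|\le2\beta\theta+4.1\beta(1+\beta)\theta\le6.3\beta\theta$. Therefore

$$\|Z^+w^+-\gamma\theta e\|\le\|Z^{-1}d_z\|\,\|Zd_w\|\le26\beta^2\theta\le\beta\gamma\theta .$$

Moreover, $\tilde r^+=-(\psi(z^+)-\psi(z)-\nabla\psi\,d_z)$, so (20) gives

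$$\|Z^+\tilde r^+\|\le\tfrac54\upsilon\cdot2.4\beta^2\theta\le\beta\gamma\theta .$$

This proves (21). Since $z^+>0$ and the new products are positive, $w^+>0$.

The bound on $\tilde w=w-\tilde r$ follows from (21). If (MCP) has a solution, apply (7) to $(z^k,\tilde w^k)$. It gives $\tilde\kappa_k\le\theta_kR$, and hence $\tau_k\ge0.95/R$. Both error bounds follow. $\square$

## 6 Conclusion

For monotone linear complementarity problems, the homogeneous algorithm with equation (1) and the linear update has iteration complexity $\Theta(n\log(1/\epsilon))$ within any fixed two-sided neighborhood, for $\log(1/\epsilon)$ between a constant and $2^{\Omega(n)}$. Its safe fixed step has order $1/n$. Longer short steps can make a strictly feasible, solvable quadratic program look infeasible, although the products remain centered and $\mu$ decreases at the expected rate. Aiming at the initial residual removes the defect and keeps the update linear.

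The constants in our lower bounds are poor, and we make no claim about the behavior of a particular code. Codes use other starting points, and their corrector steps may leave every fixed two-sided neighborhood. It remains open whether such codes can fail in the same way. It is also open whether, for nonlinear scaled Lipschitz mappings, steps of order $1/n$ are enough with (1) and (4).
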